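# Remembering One Strategy Gives O(1/t) Nash Learning with Delayed Payoffs in Smooth Contractive Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must an agent remember for a large society to learn a Nash equilibrium quickly from delayed payoffs? We show that one strategy is enough. In our model, each agent stores a habitual strategy, occasionally tries one that appears better, and sometimes adopts the trial as its new habit. Agents see only the delayed payoff vector of their own population. They do not keep time, observe the population state, or communicate.

For infinite populations and every contractive game with a Lipschitz differential, the average Nash gap at time $t$ is $O(LD\log n/t)$. Here $n$ is the largest number of strategies in a population, and $L$ and $D$ are known bounds on the game and on the delays. The delays may vary arbitrarily over time and across populations.

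We also prove two lower bounds, both worst-case over the number of populations. Without communication between populations, no amount of memory improves on the order $LD/t$. Without memory, a common continuous protocol that reads only the payoff vector is asymptotically no faster than $L\sqrt{D/t}$.

## I. Introduction

Suppose that many agents repeatedly choose among a few options, such as routes in a road network, and revise their choices according to reported payoffs. The reports take time to collect and distribute, so the agents react to a situation that has already changed. Decision-making models that converge with fresh information may then oscillate.

Park and Leonard [1] study this problem in contractive population games. Their Kullback-Leibler Divergence Regularized Learning (KLD-RL) model keeps the agents close to a reference distribution, which is reset to the current state whenever a stopping test is passed. They prove convergence to the Nash equilibrium set if the game is strictly contractive or has an interior equilibrium. To run the model, each agent stores a probability vector, monitors its population's trajectory, and takes part in a society-wide agreement on the reset times. No convergence rate is given.

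This leaves two questions: which of these capabilities are needed, and how fast can the society learn? We show that a reference consisting of a single strategy, held privately and reset at random, already gives the best rate available to non-communicating populations, up to a factor $\log n$.

Our contributions are as follows.

- We introduce *Habit-and-Trial Learning (HTL)*, a time-invariant protocol for identical agents who each remember one strategy. Its infinite-population dynamics has Nash gap $O(LD\log n/t)$ in every contractive game with a Lipschitz differential, from every initial condition (Theorem 1). This covers population-specific time-varying delays and payoff smoothing. An agent switches strategy only $O(\log t)$ times on average by time $t$. Convergence to a nondegenerate interior equilibrium is exponential (Corollary 1).
- We show that the order $LD/t$ is unimprovable when populations do not communicate, even with unlimited memory (Theorem 2).
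- We show that agents who read only the payoff vector need the memory. A common continuous protocol without it has worst-case gap at least of order $L\sqrt{D/t}$ (Theorem 3).

Both lower bounds allow arbitrarily many populations, each with two strategies. In that setting HTL uses one bit of memory and is optimal up to an absolute constant.

Section II states the problem and Section III reviews related work. Section IV presents HTL and its convergence guarantee, and Section V gives the lower bounds. Section VI treats two examples, and Section VII concludes. The longer proofs are in the Appendix.

| Symbol | Meaning |
|---|---|
| $\mathbb X,\ T\mathbb X$ | social state space and its tangent space |
| $\mathcal F,\ \mathcal J$ | payoff function and its differential |
| $\lvert a\rvert_s$ | $\ell_s$ norm of a vector |
| $[a]_+,\ [a]_-$ | entrywise positive and negative parts |
| $e_i,\ \mathbf 1$ | unit vector and all-ones vector |
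| $c,\ C$ | positive absolute constants that may change from line to line |

## II. Problem Description

A society has $M$ populations of unit mass. Population $k$ has $n^k$ strategies, and its state $x^k$ lies in the probability simplex $\mathbb X^k$. Let $\mathbb X=\prod_k\mathbb X^k$ and $n=\max_k n^k\ge2$. For state increments $z$, payoff vectors $r$, and $s\in\{2,4\}$, put

$$\|z\|_s=\Big(\frac1M\sum_k|z^k|_1^s\Big)^{1/s},\qquad \|r\|_{*s}=\Big(\frac1M\sum_k|r^k|_\infty^s\Big)^{1/s}.$$

### A. Population Games and Delayed Payoff Mechanisms

**Definition 1.** A game $\mathcal F$ is *contractive* if $(x-y)'(\mathcal F(x)-\mathcal F(y))\le0$ for all $x,y\in\mathbb X$. The *Nash gap* of a state $x$ is

$$\Gamma(x)=\frac1M\sum_k\Big(\max_j\mathcal F^k_j(x)-(x^k)'\mathcal F^k(x)\Big).$$

The gap is what the average agent could gain by deviating. It vanishes exactly at Nash equilibria. For continuous $\mathcal F$, the limit $\Gamma(x(t))\to0$ therefore implies convergence to the Nash equilibrium set.

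**Assumption 1.** The game is contractive and continuously differentiable, with payoffs in $[-1,1]$. For $x,y\in\mathbb X$ and $z\in T\mathbb X$,

$$\|\mathcal J(x)z\|_{*s}\le\|z\|_s\quad(s=2,4),\qquad \|(\mathcal J(x)-\mathcal J(y))z\|_{*2}\le\|x-y\|_4\|z\|_4 .$$

Every contractive game with a Lipschitz differential satisfies this after division by a constant $L$. We work with $L=1$; in the original units all gaps are multiplied by $L$. For an affine game, let $\Lambda_{kl}$ be the largest absolute entry in block $(k,l)$ of $\mathcal J$. The displayed bounds hold if all row and column sums of $\Lambda$ are at most one.

Let $f(t)=\mathcal F(x(t))$ for $t\ge0$. For $t<0$, let $f(t)$ be any measurable history with entries in $[-1,1]$. We use the following *payoff dynamics model (PDM)*.

**Assumption 2.** For a known $D\ge1$, population $k$ observes

$$p^k(t)=\int_{[0,\infty)}f^k(t-s)\,\mu^k_t(ds).\tag{1}$$

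The probability measures $\mu_t^k$ are measurable in $t$ and satisfy $\mu^k_t((s,\infty))\le e^{1-s/D}$.

The agents do not know these measures. Point masses give $p^k(t)=f^k(t-d^k(t))$ for arbitrary measurable delays $d^k(t)\in[0,D]$. Exponential laws give the smoothing PDM $\dot p=-\lambda(p-\mathcal F(x))$ with $\lambda\ge1/D$. Both mechanisms in the main theorems of [1] are thus included. All strategies of one population share the same delay.

### B. Strategy Revision and Memory

Each agent receives revision opportunities from an independent Poisson process of rate one. In the standard *evolutionary dynamics model (EDM)* [2], it switches from $i$ to $j$ with probability $\mathcal T_{ij}$, so that

$$\dot x^k_i=\sum_jx^k_j\mathcal T_{ji}-x^k_i\sum_j\mathcal T_{ij}.\tag{2}$$

We call a protocol *payoff-only* if the agent observes nothing but the vector $p^k(t)$. We call it *memoryless* if the agent retains nothing but the strategy it is playing. A memoryless payoff-only protocol thus has the form $\mathcal T_{ij}(p^k)$.

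**Problem 1.** Find the fastest decay of $\Gamma(x(t))$ that non-communicating populations can guarantee under Assumptions 1 and 2. Determine how much memory payoff-only agents need to attain it.

## III. Literature Review

Without delays, Smith's dynamics [3] and several other EDMs converge in contractive games [4]. Passivity methods extend these results to certain dynamic payoff mechanisms [5], [6]. Our storage function is of the type used in these works, which Zusai [7] interprets as the aggregate gain from revising. Recent developments include higher-order replicator dynamics [8] and anticipatory mechanisms in potential games [9].

With delays, Fischer and Vöcking [10] obtain convergence in congestion games from sufficiently cautious switching. Other approaches decrease a step size [11] or tune the revision rate over time [12]. The closest work is [1]. Compared with it, we obtain a rate and dispense with communication, state observation, and strictness or interiority conditions. We also allow nondifferentiable delays and nonlinear games under smoothing. In return, we need the differential to be Lipschitz, whereas the pure-delay theorem of [1] needs only continuity.

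Our protocol works by looking ahead, as do the extragradient method [13] and derivative-action learning [14]. The idea that extra anticipation can offset delay appears in Ao, Cen and Chi [15] and in Fujimoto, Abe and Ariu [16]. Time-invariant linear methods are limited to a last-iterate rate of $t^{-1/2}$ in monotone games [17]. Without delays, the rate $1/t$ is obtained in [18] with time-dependent anchoring, and in [19], for linear utilities, with running averages. Censor and Shehu [20] show that delay divided by time is the minimax order for centralized methods with a known fixed lag. These $1/t$ methods store real vectors and count rounds. We are not aware of an earlier result that attains this order under delays with time-invariant finite-state agents.

We borrow four further ideas. Agents that keep a baseline action and experiment around it appear in [21]. The use of an $\ell_q$ potential with $q\approx\log n$ comes from online prediction [22]. Theorem 2 adapts the chain argument used for network lower bounds [23]. Theorem 3 builds on the describing function method [24].

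## IV. Learning Nash Equilibrium with One Remembered Strategy

Let $q=\max\{2,\log_2n\}$. For the payoff vector $r$ of one population, define

$$N_i(r)=\big|[r-r_i\mathbf 1]_+\big|_q,\qquad \tau_{ij}(r)=N_i(r)^{2-q}\,[r_j-r_i]_+^{q-1},$$

with $\tau_{ij}=0$ when $N_i=0$. For $n\le4$ these are Smith's rates $[r_j-r_i]_+$.

Besides the strategy it is playing, each agent stores one strategy, called its *habit*.

**Algorithm 1 (HTL with gain $0<\alpha\le1/40$).** At a revision opportunity, an agent of population $k$ does nothing with probability $1-1/D$. Otherwise, if its habit is $i$, it takes two steps.

1. It plays each $j\ne i$ with probability $\alpha\tau_{ij}(p^k(t))$; we call this a *trial*. With the remaining probability it plays $i$.
2. With probability $1/6$, it stores the strategy just selected as its habit.

Lemma 1(a) below shows that these probabilities are valid. Let $\theta\in\mathbb X$ be the distribution of habits. It plays the role of the reference distribution in [1], although no agent knows it. Put

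$$\mathcal V^k(\theta,r)=\sum_{i,j}\theta^k_i\,\tau_{ij}(r^k)(e_j-e_i).$$

The outcome of Step 1 has distribution $\theta+\alpha\mathcal V(\theta,p)$. The infinite-population EDM is therefore

$$D\dot x=\theta+\alpha\mathcal V(\theta,p)-x,\qquad D\dot\theta=\frac\alpha6\,\mathcal V(\theta,p).\tag{3}$$

The right-hand side of the closed loop (1), (3) is causal and Lipschitz. Each initial condition has a unique absolutely continuous solution, which stays in $\mathbb X\times\mathbb X$.

### A. Preliminary Convergence Analysis

Put $W_i=N_i^2/2$ and $A=16q$. The next lemma is proved in Appendix A.

**Lemma 1.** Let $p,r$ be payoff vectors of one population, and let $g_i=\max_jr_j-r_i$.

(a) We have $g_i\le N_i(r)\le2g_i$, $\ |N_i(p)-N_i(r)|\le4|p-r|_\infty$, and $\sum_j\tau_{ij}(r)\le2N_i(r)$.

(b) The function $W_i$ is convex, $\nabla W_i=\sum_j\tau_{ij}(e_j-e_i)$, and $|\nabla W_i(p)-\nabla W_i(r)|_1\le A|p-r|_\infty$.

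(c) Let $E_i=(\nabla W_i(p)-\nabla W_i(r))'(p-r)$. Then $(N_i(p)-N_i(r))^2\le2E_i$. If $|r|_\infty\le1$, then also

$$\sum_j\tau_{ij}(p)\big(W_j(r)-W_i(r)\big)\le-\tfrac14N_i(r)^3+10E_i .$$

For the analysis, we measure time in units of $D$, which amounts to setting $D=1$. Write

$$\gamma=\alpha/6,\quad w=x-\theta,\quad r=\mathcal F(\theta),\quad J=\mathcal J(\theta),\quad v=\mathcal V(\theta,p),\quad u=\mathcal V(\theta,r).$$

Then (3) becomes

$$\dot\theta=\gamma v,\qquad \dot w=(\alpha-\gamma)v-w,\qquad \dot x=\alpha v-w .\tag{4}$$

Define a storage function and two dissipation terms by

$$S=\frac1M\sum_{k,i}\theta_i^kW_i(r^k),\qquad G=\frac1M\sum_{k,i}\theta^k_iN_i(r^k)^3,\qquad E=\frac1M\sum_kE^k,$$

where $E^k=(v^k-u^k)'(p^k-r^k)\ge0$. Lemma 1(a) and Jensen's inequality give

$$S\le8,\qquad \Gamma(\theta)\le\sqrt{2S},\qquad G\ge(2S)^{3/2}.\tag{5}$$

We use a standard fact [25, Theorem 2.1.5]. If $\Phi$ is convex on a Euclidean space and $\nabla\Phi$ is $A$-Lipschitz from $\ell_\infty$ to $\ell_1$, then

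$$|\nabla\Phi(a)-\nabla\Phi(\bar a)|_1^2\le A\,(\nabla\Phi(a)-\nabla\Phi(\bar a))'(a-\bar a).\tag{6}$$

This applies to $\Phi=\sum_i\theta_i^kW_i$, whose gradient is $\mathcal V^k(\theta,\cdot)$. In particular, $|v^k-u^k|_1^2\le AE^k$.

Let $\bar d^k(t)$ be the mean of $\mu_t^k$. Assumption 2 gives $\bar d^k\le\int_0^\infty\min\{1,e^{1-s}\}\,ds=2$. Define the error $b$ by

$$p^k=r^k+\lambda^k(Jv)^k+b^k,\qquad \lambda^k=\alpha-\gamma-\gamma\bar d^k\in[\alpha/2,\alpha].\tag{7}$$

This decomposition explains the design. Trials place $x$ ahead of $\theta$ by more than the delay. Since $\dot r=\gamma Jv$, the delayed payoff of $x$ is, up to $b$, a *forecast* of the payoff of $\theta$. The unknown delay changes the horizon of the forecast but not its sign.

**Proposition 1.** For almost every $t\ge0$,

$$\dot S\le-\frac\gamma4G-\frac1{24}E+\frac A6\|b\|_{*2}^2 .\tag{8}$$

*Proof.* Differentiate $S$ and apply Lemma 1(c) to get

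$$\dot S\le\gamma\big(-\tfrac14G+10E\big)+\frac\gamma M\,u'Jv .$$

Contractivity gives $v'Jv\le0$, so $u'Jv\le(u-v)'Jv$. By (6) and (7),

$$(u^k-v^k)'(Jv)^k\le\frac{-E^k+\sqrt{AE^k}\,|b^k|_\infty}{\lambda^k}\le-\frac{E^k}{2\alpha}+\frac A\alpha|b^k|_\infty^2 .$$

Average over $k$, and use $\gamma/\alpha=1/6$ and $10\gamma\le1/24$. ∎

### B. Forecast Error and Convergence Guarantee

If $b$ were zero, (5) and (8) would give the rate $1/t$ directly. The obvious bound on $\|b\|_{*2}^2$ is quadratic in the agents' payoff shortfalls $g_i$, and the cubic term $G$ cannot absorb it. The main step of the proof shows that the quadratic part of the error is controlled by $E$.

For a horizon $T$ and a scalar function $\varphi$, write

$$[\![\varphi]\!]=\Big(\int_0^Te^{(t-T)/2}\varphi(t)^2\,dt\Big)^{1/2}.$$

**Lemma 2.** If $A\alpha$ is below an absolute constant, then for every $T>0$,

$$[\![\,\|b\|_{*2}]\!]^2\le C\Big(A\alpha^2[\![\sqrt E]\!]^2+\alpha^4[\![\sqrt G]\!]^2+e^{-T/2}\Big).\tag{9}$$

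The lemma is proved in Appendix B. We now return to the original time unit. The next two results are proved in Appendix C.

**Theorem 1.** There are absolute constants $c_0,C>0$ with the following property. Suppose Assumptions 1 and 2 hold and $0<\alpha\le c_0/q$. Then every solution of (1), (3) satisfies

$$\Gamma(x(t))\le\frac{CD}{\alpha t}\qquad\text{for all }t>0 .$$

In particular, $x(t)$ converges to the Nash equilibrium set, and $\alpha=c_0/q$ gives $\Gamma(x(t))=O(D\log n/t)$. The expected number of strategy changes up to time $t$, averaged over the agents, is at most $C\log(2+t/D)$.

Call an interior equilibrium $x^*$ *nondegenerate* if there is no nonzero $z\in T\mathbb X$ for which every block of $\mathcal J(x^*)z$ is a multiple of $\mathbf 1$.

**Corollary 1.** In the setting of Theorem 1, if the game has a nondegenerate interior equilibrium, then $\Gamma(x(t))$ decays exponentially, at a game-dependent rate.

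## V. Limits on Speed and Memory

Call a learning rule *uncoupled* if $x(0)$ is fixed and $x^k(t)$ is determined by $k$, $t$, a shared random seed, and the path of $p^k$ on $[0,t]$. The rule may depend on $M$ and $D$. Such populations may have synchronized clocks, unlimited memory, and full control of their own states. Rules in which populations exchange messages, such as that of [1], are outside this class.

**Theorem 2.** For each $t\ge D$ there is $M\le4t/D$ with the following property. For every uncoupled rule for $M$ two-strategy populations, some affine game satisfying Assumption 1, played with the constant delay $D$, gives

$$\mathbb E\,\Gamma(x(t))\ge\frac{D}{128\,t}.$$

Next, suppose that all populations have two strategies and follow (2) with the same continuous memoryless payoff-only protocol. The protocol may depend on $D$ but not on $M$. Let $\Gamma^*(t)$ be the supremum of $\Gamma(x(t))$ over all $M$, all affine games satisfying Assumption 1, all constant delays $d\in(0,D]$, and all continuous initial histories of the state.

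**Theorem 3.** There is an absolute constant $c>0$ such that every such protocol satisfies

$$\liminf_{t\to\infty}\sqrt{t/D}\;\Gamma^*(t)\ge c .$$

The proofs are in Appendices D and E. Together, Theorems 1–3 give the following worst-case gaps for two-strategy populations.

| Agents | Gap at time $t$ |
|---|---|
| payoff-only, no memory | $\Omega(\sqrt{D/t})$ |
| payoff-only, one bit (HTL) | $O(D/t)$ |
| uncoupled, unlimited memory | $\Omega(D/t)$ |

## VI. Examples

We apply the results to the two games simulated in [1]. Each has two populations with three strategies, so HTL uses Smith's rates. Each also has an interior equilibrium.

*1) Congestion game* [1, Example 1]. Assumption 1 holds after division by $L=3$. The differential is negative definite, so the equilibrium is nondegenerate.

*2) Zero-sum game* [1, Example 2]. Here $\mathcal F^1=Bx^2$ and $\mathcal F^2=Bx^1$, where $B$ is skew-symmetric with entries in $[-1,1]$. Thus $L=1$. The kernel of $B$ is spanned by $y=(1,10,5)'$. If $Bz$ is a multiple of $\mathbf 1$, multiplying by $y'$ shows that $Bz=0$. If also $\mathbf 1'z=0$, then $z=0$. This equilibrium is therefore nondegenerate too.

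In both games HTL obeys the bound of Theorem 1 and converges exponentially, under every PDM satisfying Assumption 2.

## VII. Conclusions

Agents who remember one strategy learn Nash equilibria of smooth contractive games from delayed payoffs at rate $O(LD\log n/t)$. In the worst case over the number of populations, further memory can save at most the factor $\log n$ unless populations communicate. For payoff-only agents, removing the memory costs a square root.

We have not treated finite populations, delays that differ among the strategies of one population, or games whose differential is only continuous. We also do not determine whether the factor $\log n$ is necessary.

## Appendix

### A. Proof of Lemma 1

Let $q'=q/(q-1)$ and $\tau_i=(\tau_{ij})_j$. Then $|\tau_i(r)|_{q'}=N_i(r)$ and $\tau_i(r)'(r-r_i\mathbf 1)=N_i(r)^2$. Since $n^{1/q}\le2$, we also have $|\mathbf 1|_q\le2$ and $|z-z_i\mathbf 1|_q\le4|z|_\infty$. Part (a) follows from these facts, Hölder's inequality, and the triangle inequality.

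*(b)* The function $\psi(a)=\frac12|[a]_+|_q^2$ is convex and continuously differentiable, and $W_i(r)=\psi(r-r_i\mathbf 1)$. This gives convexity and the gradient formula.

Suppose $q>2$ and $N=|[a]_+|_q>0$. Differentiating twice and using Hölder's inequality gives

$$0\le h'\nabla^2\psi(a)h\le(q-1)N^{2-q}\sum_j[a_j]_+^{q-2}h_j^2\le(q-1)|h|_q^2 .$$

On the remaining convex set $\{a\le0\}$ the gradient vanishes. Integrating along segments shows that $\nabla\psi$ is $(q-1)$-Lipschitz from $\ell_q$ to $\ell_{q'}$. For $q=2$ this is immediate. Composing with $z\mapsto z-z_i\mathbf 1$ and its adjoint gives the constant $16(q-1)\le A$.

*(c)* Put $a=r-r_i\mathbf 1$, $\tau=\tau_i(p)$, $N=N_i(r)$ and $\bar N=N_i(p)$. The quantity $E_i$ is the sum of the two Bregman divergences of $W_i$ between $p$ and $r$. Hence

$$E_i\ge W_i(r)-W_i(p)-\nabla W_i(p)'(r-p)=\tfrac12N^2+\tfrac12\bar N^2-\tau'[a]_++\tau'[a]_- .$$

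Since $\tau'[a]_+\le N\bar N$, this yields

$$(N-\bar N)^2\le2E_i,\qquad \tau'[a]_-\le E_i,\qquad \tau'[a]_+\ge\tfrac12N^2-E_i .$$

Now let $|r|_\infty\le1$, so that every $N_j(r)\le4$. There are two cases.

- If $a_j>0$, then $[a-a_j\mathbf 1]_+\le(1-a_j/g_i)[a]_+$ entrywise. Hence $W_j(r)-W_i(r)\le-(a_j/g_i)W_i(r)\le-Na_j/2$.
- If $a_j\le0$, then $N_j(r)\le N+2|a_j|$. Hence $W_j(r)-W_i(r)\le8|a_j|$.

The sum in (c) is therefore at most $-\frac N2(\frac12N^2-E_i)+8E_i\le-\frac14N^3+10E_i$. ∎

### B. Proof of Lemma 2

Fix $T$ and put $\varepsilon=e^{-T/4}$, so that $[\![e^{-t}]\!]\le\varepsilon$. Define

$$P^k=\Big(\sum_i\theta_i^kN_i(p^k)^2\Big)^{1/2},\qquad P=\Big(\frac1M\sum_k(P^k)^4\Big)^{1/4},\qquad K=\alpha P+\|w\|_4 .$$

Lemma 1 gives $|v^k|_1\le4P^k\le16$. Hence $K\le3$, $\|\dot\theta\|_4\le K$ and $\|\dot x\|_4\le4K$.

Extend $v,\dot w,\dot x,\dot f$ and all scalar functions by zero to negative times. For any such scalar function and any $s\ge0$,

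$$[\![\varphi(\cdot-s)]\!]\le e^{s/4}[\![\varphi]\!].$$

Introduce the finite quantities

$$R=[\![K^2]\!],\qquad Y=\sup_{0\le h\le1}[\![\,\|v(\cdot)-v(\cdot-h)\|_2]\!].$$

Splitting a shift into steps of length at most one, and bounding a product by the mean of the squares, gives

$$[\![\,\|v(\cdot)-v(\cdot-s)\|_2]\!]\le Ce^{s/4}Y,\qquad [\![K(\cdot-s)K(\cdot-s')]\!]\le e^{\max\{s,s'\}/4}R .\tag{10}$$

We use these bounds together with Minkowski's integral inequality.

*Step 1: bounds on $\dot w$ and $R$.* By (4),

$$w(t)=e^{-t}w(0)+(\alpha-\gamma)\int_0^\infty e^{-s}v(t-s)\,ds .\tag{11}$$

Thus $\dot w(t)=-e^{-t}w(0)+(\alpha-\gamma)\int_0^\infty e^{-s}(v(t)-v(t-s))\,ds$, and

$$[\![\,\|\dot w\|_2]\!]\le C(\alpha Y+\varepsilon).\tag{12}$$

Applying Jensen's inequality to (11) gives $R\le C(\alpha^2[\![P^2]\!]+\varepsilon)$. Since all $N_i\le4$, Lemma 1(c) gives

$$N_i(p^k)^4\le8N_i(r^k)^4+8\big(N_i(p^k)-N_i(r^k)\big)^4\le32N_i(r^k)^3+256E_i .$$

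Averaging yields $P^4\le32G+256E$. Therefore

$$R\le C\big(\alpha^2[\![\sqrt G]\!]+\alpha^2[\![\sqrt E]\!]+\varepsilon\big).\tag{13}$$

*Step 2: a bound on $b$ in terms of $Y$.* Assumption 1 and (4) give

$$f-r=Jw+b_1=(\alpha-\gamma)Jv-J\dot w+b_1,\qquad \|b_1\|_{*2}\le K^2 .\tag{14}$$

In (1), replace the history before time zero by $f(0)$ and apply Fubini's theorem. This gives

$$p^k(t)-f^k(t)=-\int_0^\infty\mu^k_t((s,\infty))\,\dot f^k(t-s)\,ds+b_2^k(t),\qquad |b^k_2(t)|_\infty\le2e^{1-t}.\tag{15}$$

Next,

$$\dot f(t-s)-\gamma J(t)v(t)=J(t)\big[\dot w(t-s)+\gamma(v(t-s)-v(t))\big]+\big[\mathcal J(x(t-s))-J(t)\big]\dot x(t-s),$$

where the last term is read as zero for $s>t$. The $\|\cdot\|_{*2}$ norm of that term is at most

$$4K(t-s)\Big(K(t-s)+\int_0^sK(t-s')\,ds'\Big).$$

By (10) and (12), for each fixed $s$,

$$[\![\,\|\dot f(\cdot-s)-\gamma Jv\|_{*2}]\!]\le C(1+s)e^{s/4}(\alpha Y+R+\varepsilon).$$

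The weights in (15) integrate to $\bar d^k(t)$ and are at most $e^{1-s}$, uniformly in $k$ and $t$. Adding (14) and (15) and comparing with (7), we obtain

$$[\![\,\|b\|_{*2}]\!]\le C(\alpha Y+R+\varepsilon).\tag{16}$$

Assumption 1 and (15) also give the cruder bound

$$\|p(t)-r(t)\|_{*4}\le C\Big(K(t)+\int_0^\infty e^{-s}K(t-s)\,ds+e^{-t}\Big).\tag{17}$$

*Step 3: a bound on $Y$.* Fix $h\in[0,1]$. Times $t<h$ contribute at most $C\varepsilon$ to the seminorm defining $Y$. For $t\ge h$, put $s=t-h$. The seminorms below are taken in $t$ over this range.

We first show that $r(t)$ is close to the segment from $r(s)$ to its forecast $p(s)$. Define

$$\hat r^k=r^k(s)+\beta^k\big(p^k(s)-r^k(s)\big),\qquad \beta^k=\gamma h/\lambda^k(s)\in[0,1].$$

By (7), $\hat r^k=r^k(s)+\gamma h(Jv)^k(s)+\beta^kb^k(s)$. Since $\dot r=\gamma Jv$,

$$\|r(t)-\hat r\|_{*2}\le\|b(s)\|_{*2}+\gamma\int_s^t\|v(\sigma)-v(s)\|_2\,d\sigma+\Big(\int_s^tK\Big)^2 .$$

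By (10) and (16), the seminorm of the right side is at most $C(\alpha Y+R+\varepsilon)$.

Now write $u(t)-u(s)=U_1+U_2+U_3$, where

$$\begin{aligned}U_1&=\mathcal V(\theta(s),\hat r)-\mathcal V(\theta(s),r(s)),\\ U_2&=\mathcal V(\theta(s),r(t))-\mathcal V(\theta(s),\hat r),\\ U_3&=\mathcal V(\theta(t),r(t))-\mathcal V(\theta(s),r(t)).\end{aligned}$$

For $U_1$, use (6) and the monotonicity of a convex function's derivative along a segment:

$$|U_1^k|_1^2\le A\beta^k(U_1^k)'\big(p^k(s)-r^k(s)\big)\le AE^k(s).$$

For $U_2$, Lemma 1(b) gives $[\![\,\|U_2\|_2]\!]\le CA(\alpha Y+R+\varepsilon)$.

For $U_3$, linearity of $\mathcal V$ in $\theta$ gives

$$U_3^k=\gamma\int_s^t\sum_{i,j}\theta^k_i(\sigma)\,\tau_{ij}(p^k(\sigma))\,(\nabla W_j-\nabla W_i)(r^k(t))\,d\sigma .$$

If $\tau_{ij}(p^k(\sigma))>0$, then $N_j(p^k(\sigma))\le N_i(p^k(\sigma))$. By Lemma 1, each of the two gradients then has $\ell_1$ norm at most $4N_i(p^k(\sigma))+16|p^k(\sigma)-r^k(t)|_\infty$. The Cauchy-Schwarz inequality yields

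$$\|U_3\|_2\le C\gamma\int_s^tP(\sigma)\big(P(\sigma)+\|p(\sigma)-r(t)\|_{*4}\big)\,d\sigma .$$

We have $P\le K/\alpha$ and $\|r(\sigma)-r(t)\|_{*4}\le\int_s^tK$. With (17) and (10), this gives $[\![\,\|U_3\|_2]\!]\le C(R/\alpha+\varepsilon)$.

Finally, $\|v-u\|_2\le\sqrt{AE}$ at both times $s$ and $t$. Adding the bounds and taking the supremum over $h$,

$$Y\le C\big(\sqrt A\,[\![\sqrt E]\!]+A(\alpha Y+R+\varepsilon)+R/\alpha\big).$$

If $A\alpha$ is small, the term containing $Y$ on the right can be absorbed. Then $\alpha Y\le C(\alpha\sqrt A\,[\![\sqrt E]\!]+R+\varepsilon)$. Substituting this and (13) into (16) proves (9). ∎

### C. Proofs of Theorem 1 and Corollary 1

We keep the normalization $D=1$.

*1) Proof of Theorem 1.* Put $\bar S(T)=\frac12[\![\sqrt S]\!]^2$. Then $2\,d\bar S/dT=S(T)-\bar S(T)$, and

$$\int_0^Te^{(t-T)/2}\dot S\,dt=S(T)-\bar S(T)-e^{-T/2}S(0).$$

Integrate (8) with this weight and insert (9). Since $A\alpha\le16c_0$, a sufficiently small $c_0$ gives

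$$2\frac{d\bar S}{dT}=S(T)-\bar S(T)\le-\frac\gamma8[\![\sqrt G]\!]^2-\frac1{48}[\![\sqrt E]\!]^2+CAe^{-T/2}.\tag{18}$$

By (5) and Jensen's inequality, $\frac12[\![\sqrt G]\!]^2\ge(2\bar S)^{3/2}$. Also $A\le\gamma^{-2}$. Hence, for an absolute constant $C_1$,

$$2\frac{d\bar S}{dT}\le-\frac\gamma2\bar S^{3/2}+\frac{C_1}{\gamma^2T^3}.$$

Choose $C_2\ge8$ with $\frac12C_2^{3/2}\ge4C_2+C_1$. Then $C_2/(\gamma T)^2$ is a supersolution, and it dominates $\bar S$ at $T=1/\gamma$. Therefore

$$H(T):=\bar S(T)+Ae^{-T/2}\le\frac{C}{(\gamma T)^2}\qquad(T\ge1/\gamma).\tag{19}$$

It remains to pass from habits to play. By (18), both $S(T)$ and $[\![\sqrt E]\!]^2$ are at most $CH(T)$. Put $Q=(\frac1M\sum_k(P^k)^2)^{1/2}$. Lemma 1(c) gives $Q\le\sqrt{2S}+\sqrt{2E}$, so $[\![Q]\!]\le C\sqrt{H(T)}$. Since $\|v\|_2\le4Q$, equation (11) and the Cauchy-Schwarz inequality give $\|w(T)\|_2\le C\sqrt{H(T)}$.

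Assumption 1 implies $|\Gamma(x)-\Gamma(\theta)|\le3\|w\|_2$. With (5), we conclude that

$$\Gamma(x(T))\le C\sqrt{H(T)}.\tag{20}$$

This proves the gap bound for $T\ge1/\gamma$. For smaller $T$ it follows from $\Gamma\le2$.

Every strategy change is a trial or a return to the habit, and there is a trial between any two returns. The number of changes is thus at most one plus twice the number of trials. Trials occur at average rate at most $2\alpha Q\le8\alpha$. The interval $[0,1/\gamma]$ contributes at most $48$ of them. Each later interval $[T-1,T]$ contributes at most $C\alpha[\![Q]\!]\le C/T$, by (19). Summing and setting $T=t/D$ completes the proof. ∎

*2) Proof of Corollary 1.* Constants $C',c'$ may now depend on the game, on $\alpha$, and on the solution. Let $|\cdot|_\circ$ be a norm on payoff vectors modulo the addition of a constant in each population.

The equilibrium set of a contractive game is convex [4], and nondegeneracy makes $x^*$ isolated. So $x^*$ is the only equilibrium, and $\theta(t)\to x^*$ because $S\to0$. For large $t$, all $\theta_i^k\ge c'$, and hence

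$$v'p=\sum_{k,i}\theta_i^kN_i(p^k)^2\ge c'|p|_\circ^2 .$$

Together with nondegeneracy and (7), this gives

$$|p|_\circ\le C'\|v\|_2\le C'|Jv|_\circ\le C'\big(|p-r|_\circ+\|b\|_{*2}\big).$$

If every $E_i$ vanishes, then (6) and Lemma 1(c) give $\tau_{ij}(p^k)=\tau_{ij}(r^k)$ and $N_i(p^k)=N_i(r^k)$ for all indices. This forces $|p-r|_\circ=0$. By homogeneity and compactness, for each $\delta>0$ there is $C_\delta$ such that, for large $t$,

$$|p-r|_\circ^2\le\delta\big(|p|_\circ^2+|r|_\circ^2\big)+C_\delta E .$$

Taking $\delta$ small gives $S\le C'|r|_\circ^2\le C'(E+\|b\|_{*2}^2)$ for large $t$. By (9),

$$\bar S\le C'\big([\![\sqrt E]\!]^2+[\![\sqrt G]\!]^2+e^{-T/2}\big).$$

Now (18) yields $d\bar S/dT\le-c'\bar S+C'e^{-T/2}$, and (20) gives the claim. ∎

### D. Proof of Theorem 2

The notation in this and the next subsection is local.

Let $M$ be the smallest even integer greater than $t/D+1$, so that $M\le4t/D$. Put $\xi_k=x_1^k-\frac12$. For $\sigma=\pm1$, set $\xi_0=\sigma/4$ and $\xi_{M+1}=0$, and define

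$$\mathcal F^k=(u_k,0),\qquad u_k=\tfrac12(\xi_{k-1}-\xi_{k+1}).$$

The linear part is skew-symmetric, and Assumption 1 holds. All $u_k$ vanish at the point $\xi^*$ whose even coordinates are $\sigma/4$ and whose odd coordinates are zero. By skew-symmetry, $(\xi^*-\xi)'u=0$ for every $\xi$. Testing the feasible deviation $\xi_k^*+\frac14\operatorname{sgn}u_k$ gives

$$M\,\Gamma(x)\ge\frac14\sum_k|u_k|\ge\frac14\Big|\sum_{k\text{ odd}}u_k\Big|=\frac18\Big|\frac\sigma4-\xi_M\Big| .$$

Use the constant initial history $x(0)$, and fix the random seed. Only the payoff function of population 1 involves $\sigma$. By induction on $j$, the states of the populations $k>j$ do not depend on $\sigma$ during $[0,jD)$. Since $t<(M-1)D$, the value $\xi_M(t)$ is the same in both games.

The average of $\Gamma(x(t))$ over the two signs is therefore at least $1/(32M)\ge D/(128t)$. Take expectations over the seed and choose the worse sign. ∎

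### E. Proof of Theorem 3

If $\inf_t\Gamma^*(t)>0$, there is nothing to prove. Assume the infimum is zero. We show that the protocol must then respond slowly to small payoff differences, because otherwise a ring of populations sustains a traveling wave.

*Step 1: the form of the dynamics.* Consider the constant game $(u,0)$ with $0<u\le1$, starting with everyone on strategy 2. The gap has infimum zero only if $\mathcal T_{12}=0<\mathcal T_{21}$. The symmetric statement holds for $u<0$, and by continuity both probabilities vanish at $u=0$.

Put $\phi(u)=\frac12(\mathcal T_{21}-\mathcal T_{12})(u,0)$. Then $u\phi(u)>0$ for $u\ne0$, and $\xi=x_1-\frac12$ obeys

$$\dot\xi=\phi(u)-2|\phi(u)|\,\xi .\tag{21}$$

Set $K=264$ and fix $0<\varepsilon\le1/(32\pi K)$. For an interval $I=[-s_-,s_+]$ with $0<s_\pm\le\varepsilon$, let $u_I(\vartheta)=u_0+a\sin\vartheta$, with $a>0$, have range $I$. Define

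$$m_\pm(I)=\frac1{2\pi}\int_0^{2\pi}[\phi(u_I)]_\pm\,d\vartheta=\int_I[\phi(u)]_\pm\,\rho_I(u)\,du,\qquad \rho_I(u)=\frac1{\pi\sqrt{(s_+-u)(u+s_-)}}.$$

Let $m^*=\sup_I\min\{m_+(I),m_-(I)\}$, which is positive and finite. Steps 2–4 prove that

$$m^*\le32\pi K^3\varepsilon^2/D .\tag{22}$$

*Step 2: a balanced input.* Choose $I$ with both masses at least $m^*/2$, and move the endpoint of the heavier side toward zero. The mass on that side tends to zero. The other mass cannot decrease, because its density increases. By continuity we reach an interval, still called $I$, with $m_+=m_-=:m\ge m^*/2$.

Let $I'=I\cap[-a/33,a/33]$. One of $s_\pm$ is at least $a$, so $\rho_I\le\frac14\rho_{I'}$ on $I'$. For one of the two signs, $m_\pm(I')\le m^*$. For that sign, the part of $m_\pm(I)$ lying in $I'$ is at most $m^*/4\le m/2$. The rest lies where $|u|\ge a/33$, so

$$\frac1{2\pi}\int_0^{2\pi}u_I\,\phi(u_I)\,d\vartheta\ge\frac{am}{66}.\tag{23}$$

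*Step 3: the periodic response.* Put $\omega=m/(K\varepsilon)$. The linear equation

$$\omega\,\frac{d\eta}{d\vartheta}=\phi(u_I)-2|\phi(u_I)|\,\eta$$

leaves $[-\frac12,\frac12]$ invariant, so it has a $2\pi$-periodic solution there. All integrals in this step are over one period. Balance gives $\int|\phi(u_I)|\eta\,d\vartheta=0$, so $\eta$ has a zero. Consequently $|\eta|\le8\pi m/\omega=8\pi K\varepsilon\le\frac14$.

Define $P=\frac1\pi\int\sin\vartheta\,d\eta$ and $Q=\frac1\pi\int\cos\vartheta\,d\eta$. From $\int d\eta=0$ and (23),

$$P=\frac1{\pi a}\int u_I\,d\eta\ge\frac1{2\pi a\omega}\int u_I\phi(u_I)\,d\vartheta\ge\frac m{66\,\omega}=4\varepsilon .$$

Since $\int\phi(u_I)\cos\vartheta\,d\vartheta=0$, we also have $|Q|\le64\pi K^2\varepsilon^2$. Thus $P+\mathrm iQ=Re^{\mathrm i\chi}$ with

$$R\ge4\varepsilon\ge4a,\qquad |\chi|<\pi/2,\qquad |\chi|\le16\pi K^2\varepsilon .$$

Integration by parts gives $\frac1{2\pi}\int\eta\,e^{-\mathrm i\vartheta}d\vartheta=-\frac R2e^{\mathrm i\chi}$.

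*Step 4: a contractive game that sustains the response.* Suppose (22) fails. Then $\omega D>|\chi|$. Put $d=\min\{D,\pi/(2\omega)\}$, so that $\omega d-\chi\in[0,\pi]$. Let

$$\kappa=\frac{2a}R\,\mathrm i\,e^{\mathrm i(\omega d-\chi)},$$

which satisfies $|\kappa|\le\frac12$ and $\operatorname{Re}\kappa\le0$. For $M\ge2$ and $\vartheta_k=2\pi k/M$, define

$$Z(x)=\frac1M\sum_kx_1^ke^{-\mathrm i\vartheta_k},\qquad \mathcal F_1^k(x)=u_0+\operatorname{Re}\big(\kappa Z(x)e^{\mathrm i\vartheta_k}\big),\qquad \mathcal F_2^k=0 .$$

This affine game has $z'\mathcal Jz=M\operatorname{Re}\kappa\,|Z(z)|^2\le0$, and it satisfies the bounds in Assumption 1.

Consider the wave $\hat x_1^k(t)=\frac12+\eta(\omega t+\vartheta_k)$. As $M\to\infty$, the Riemann sums $Z(\hat x(t))$ converge uniformly to $-\frac R2e^{\mathrm i(\chi+\omega t)}$. Hence

$$\mathcal F_1^k(\hat x(t-d))=u_I(\omega t+\vartheta_k)+o(1),$$

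uniformly in $k$ and $t$. Up to the error $o(1)$, this is the input that generates the wave in (21).

Take $\hat x$ as the initial history. On successive intervals of length $d$, apply the uniform continuity of $\phi$ and Grönwall's inequality. This shows that $\max_k|x_1^k(t)-\hat x_1^k(t)|\to0$ for each fixed $t$. Both strategies have share at least $\frac14$ along the wave. So, for every $t$,

$$\Gamma^*(t)\ge\frac1{8\pi}\int_0^{2\pi}|u_I|\,d\vartheta\ge\frac a8 .$$

This contradicts $\inf_t\Gamma^*(t)=0$ and proves (22).

*Step 5: a slow constant game.* Apply (22) with $I=[-\varepsilon,\varepsilon]$. The input spends a third of its period in each of $\pm[\varepsilon/2,\varepsilon]$. Hence some $u$ with $\varepsilon/2\le|u|\le\varepsilon$ has $2|\phi(u)|\le C_3\varepsilon^2/D$, where $C_3=192\pi K^3$.

In the constant game $(u,0)$, starting from the worse strategy,

$$\Gamma(x(t))=|u|\,e^{-2|\phi(u)|t}\ge\frac\varepsilon2\,e^{-C_3\varepsilon^2t/D}.$$

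For large $t$ we may take $\varepsilon=\sqrt{D/(C_3t)}$, which proves the theorem. ∎
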